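# SGD with a Slightly Random Learning Rate Escapes Saddle Points in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin et al. (2022) showed in one dimension that stochastic gradient descent (SGD) with a constant learning rate can converge to a local maximum, and asked whether changing the learning rate provably helps. We show that a tiny random change is enough, in every dimension $d$, once the learning rate is below an essentially optimal threshold. Consider a saddle point with curvature $-a$ at which the gradient noise vanishes and the sampled Hessian has variance $\sigma^2$. We prove that (1) if the learning rate $\lambda$ is multiplied at each step by an independent random factor within $\delta$ of one, SGD escapes at the rate of gradient descent up to $O(\lambda^2\sigma^2\ln\frac{d}{\delta\lambda\sigma})$; (2) a second, slowly changing factor removes the logarithm, giving a threshold $\lambda\asymp a/\sigma^2$ and an escape rate that are optimal up to absolute constants; and (3) below the threshold, SGD on a smooth nonlinear loss almost surely does not converge exponentially fast to any such saddle, and does not converge at all to those with no Hessian eigenvalue in $(-a,a)$. The first two results assume only a second moment, and they have no exceptional learning rates or data distributions.

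## 1 Introduction

Randomly initialized gradient descent (GD) with a small constant learning rate does not converge to strict saddle points (Lee et al., 2016). The corresponding statement for SGD is false. Ziyin et al. (2022) found one-dimensional problems in which the minibatch noise vanishes at a local maximum and pulls the iterates into it. Stationary points with vanishing noise are common in neural networks, where symmetries create them (Ziyin et al., 2023).

Those examples raised three questions. Can a change of learning rate give a general guarantee of escape? Which learning rate escapes fastest? Is the outcome governed by a signal-to-noise ratio? In one dimension the escape rate is an explicit expectation. In higher dimensions it is the Lyapunov exponent of a product of non-commuting random matrices, which is hard to bound from below. Moments do not suffice, since they can grow while almost every trajectory converges. Perturbation around GD also fails, since arbitrarily rare minibatches can change the sign of the exponent.

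This paper answers the three questions for slightly randomized learning rates. The randomization is one scalar per step, and no noise is added to the parameters. The main idea is that random learning rates allow us to replace a short stretch of the matrix product by a polynomial in an approximation of the mean Hessian, at a controlled cost. We choose a polynomial that annihilates all but the fastest directions. This cuts the infinite product into independent pieces, which complex analysis can handle.

Sec. 2 fixes the notation, and Sec. 3 reviews earlier work. Sec. 4 shows why some randomization is needed. Sec. 5 states the main results, and Sec. 6 applies them to neural networks. The remaining proofs are in Appendix A.

## 2 Background

**Notation and Terminology.** We write $\hat L(w;x)$ for the loss on a minibatch $x$, where $w\in\mathbb R^d$, and $L=\mathbb E_x[\hat L]$. Matrix norms are operator norms. SGD is the recursion
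$$w_t=w_{t-1}-\lambda_t\nabla\hat L(w_{t-1};x_t)$$
with i.i.d. minibatches $x_t$.

A point $p$ is a *noiseless stationary point* if $\nabla\hat L(p;x)=0$ almost surely. At such a point let $\hat H=\nabla^2\hat L(p;x)$ and $H=\mathbb E[\hat H]$. The eigenvalues of $H$ are $h_1\le\dots\le h_d$. Throughout, $\ell,\sigma,\lambda$ are positive numbers with
$$\|H\|\le\ell,\qquad \|\mathbb E(\hat H-H)^2\|\le\sigma^2,\qquad \lambda\max(\ell,\sigma)\le\tfrac14 .\tag{1}$$
Averaging $S$ independent samples divides $\sigma^2$ by $S$. For a saddle with $h_1\le-a<0$, the *signal-to-noise ratio* is
$$\mathrm{SNR}:=\frac{a}{\lambda\sigma^2}.$$

**Definition 1.** Fix $\delta\in(0,1]$. Let $\ln\theta_t$ be uniform on $[-\delta,0]$ and $\ln\zeta_i$ uniform on $[-1,0]$, all independent of one another and of the data. The *jittered schedule* is $\lambda_t=\lambda\theta_t$. The *two-scale schedule* with period $T$ is $\lambda_t=\lambda\zeta_{\lceil t/T\rceil}\theta_t$. We assign period $T=1$ to the jittered schedule, and we put
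$$K:=\frac{d}{\delta\lambda\sigma}\ge4 .$$

**Definition 2.** Let $\Phi_t=(I-\lambda_t\hat H_t)\cdots(I-\lambda_1\hat H_1)$. The *escape rate* is $\gamma:=\lim_t\frac1t\ln\|\Phi_t\|$. The escape rate of GD with the same schedule is $\gamma_{\rm GD}:=\mathbb E\ln(1-\lambda_1h_1)$.

For i.i.d. matrices with $\mathbb E\ln^+\|A_i\|<\infty$, the sequences $\frac1n\ln\|A_n\cdots A_1\|$ and $\frac1n\mathbb E\ln\|A_n\cdots A_1\|$ almost surely have the same limit in $[-\infty,\infty)$ (Furstenberg and Kesten, 1960). Applied to whole periods, this shows that $\gamma$ exists and is deterministic. For $d=1$ it is the escape rate of Ziyin et al. (2022).

## 3 Related Works

**Escaping Saddle Points.** Most guarantees for SGD require noise that does not vanish at the saddle (Pemantle, 1990; Ge et al., 2015; Fang et al., 2019; Jin et al., 2021). Qiu et al. (2026) remove this requirement, but their learning rates tend to zero. Chen et al. (2023, 2025) use Lyapunov exponents to prove saddle avoidance for randomized coordinate descent, in the first paper with random step sizes. Every step of that method decreases the full loss, which is not true of SGD.

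**Role of Minibatch Noise.** Ziyin et al. (2023) characterize the attractivity of noiseless saddles by the sign of $\gamma$. They compute it for rank-one dynamics and otherwise use expansions or a diagonal approximation. Chemnitz and Engel (2024) prove that the sign decides nonlinear stability at regular interpolating minima. We determine the sign from the curvature and the variance alone.

**Lower Bounds on Lyapunov Exponents.** Lemm and Sutter (2020) give quantitative lower bounds under gap and alignment hypotheses, which steps close to the identity do not satisfy. Subharmonicity in a parameter goes back to Herman (1983), and potential theory gives bounds outside small exceptional sets of parameters (Shamis and Spencer, 2015). Our Lemma 1 belongs to this tradition. Its central identity is the classical Carleman formula, known in control theory as Bode's integral.

Kifer (1982) showed that exponents are discontinuous under rare perturbations. Ledrappier and Young (1991) and Froyland et al. (2015) restore stability by adding noise with a density in all matrix directions, and we borrow the idea of using noise to join blocks. Here the added randomness is a single scalar, so the joining matrix has to be built from the sampled Hessians themselves.

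## 4 A Warm-up Example

For an exactly constant learning rate, no value of the SNR guarantees escape. The following variant of the first example of Ziyin et al. (2022) shows this and measures how much jitter is necessary.

**Proposition 1.** *For all $0<a\le\ell$, $\sigma$ and $\lambda$ with $\lambda\max(\ell,\sigma)\le\frac14$, there is a one-dimensional loss $\hat L=\frac12\hat Hw^2$ with $H=-a$ and variance at most $\sigma^2$ such that the following holds. With constant learning rate $\lambda$, SGD reaches the maximum $w=0$ almost surely. With the jittered schedule,*
$$\gamma\le\lambda a-\tfrac12\lambda^2\sigma^2\ln(1/\delta).$$

*Proof.* Let $\hat H=1/\lambda$ with probability $q=\lambda^2\sigma^2/2$, and $\hat H=-b$ otherwise, where $(1-q)b=a+q/\lambda$. The mean is $-a$, and the variance is $\frac q{1-q}(1/\lambda+a)^2\le\sigma^2$. Without jitter, the first occurrence of $1/\lambda$ sends $w$ to zero. With jitter, $\mathbb E\ln(1-\theta_1)\le\ln\delta-1$, so $\gamma\le q(\ln\delta-1)+(1-q)\lambda b=\lambda a+q\ln\delta$. $\square$

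In two dimensions a trap needs no singular step. Following Kifer (1982), let $I-\lambda\hat H$ exchange the two coordinates with probability $q$, and equal $\mathrm{diag}(1+\lambda a,1-\lambda a)$ otherwise. Without jitter, a coordinate vector spends half of its time on each axis. Hence $\gamma=\frac{1-q}2\ln(1-\lambda^2a^2)<0$ for every $q\in(0,1)$, although the variance tends to zero with $q$. A general theorem must exclude every cancellation of this kind, including those produced by long sequences of minibatches.

## 5 Main Results

We show that (1) jittered SGD escapes almost as fast as GD, (2) the two-scale schedule is optimal up to constants, and (3) these rates constrain the limits of SGD on nonlinear losses.

### 5.1 SGD Escapes Almost as Fast as GD

**Theorem 1.** *For every distribution of symmetric matrices and every $\lambda$ satisfying (1), the jittered schedule gives*
$$\gamma_{\rm GD}-75\,\lambda^2\sigma^2\ln\frac d{\delta\lambda\sigma}\ \le\ \gamma\ \le\ \gamma_{\rm GD}+\lambda^2\sigma^2 .$$
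*In particular, if $h_1\le-a$ and $\mathrm{SNR}\ge300\ln K$, then $\gamma\ge\lambda a/4$.*

*Proof Sketch.* Divide time into short junctions and long blocks. The product over a junction is affine in each learning rate, and its coefficients are the ordered subproducts of the sampled Hessians. Inside the expected logarithm of a norm, it can therefore be replaced by a linear combination of these subproducts, at a controlled cost. One such combination annihilates everything outside a fixed subspace of nearly minimal curvature. Determinants on that subspace then multiply from block to block.

Within a block of length $m$, the learning rates share a random common factor with a range of about $\delta/m$. The determinant is a polynomial in this factor, and a sum rule bounds its zeros in terms of $\sigma^2$. The loss per step is $O(\lambda^2\sigma^2\ln(m/\delta))$, and taking $m$ polynomial in $K$ makes the junctions negligible. See Secs. A.1 and A.2. $\square$

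**Remark.** The theorem assumes no irreducibility, spectral gap, invertibility or boundedness of $\hat H$. A jitter as small as a fixed power of $1/d$ changes only the constant. By Proposition 1, the term $\ln(1/\delta)$ is necessary.

### 5.2 Two Time Scales Give the Optimal Escape Rate

**Theorem 2.** *Under (1), the two-scale schedule with any period $T\ge250K^4$ gives*
$$\gamma_{\rm GD}-29\,\lambda^2\sigma^2\ \le\ \gamma\ \le\ \gamma_{\rm GD}+\lambda^2\sigma^2 .$$
*In particular, if $h_1\le-a$ and $\mathrm{SNR}\ge200$, then $\gamma\ge\lambda a/6$.*

The dimension now affects only the period. One-dimensional examples match both the threshold and the rate.

**Proposition 2.** *Let $0<a\le\ell$ and $\sigma>0$. Each statement below holds for some one-dimensional quadratic loss with $H=-a$ and variance $\sigma^2$.*

*(a) If (1) holds and $\mathrm{SNR}\le1/17$, then $\gamma<0$ for both schedules.*

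*(b) Every rule that chooses $\lambda_t\in[0,1/\ell]$ before seeing $x_t$ satisfies $\frac1t\mathbb E\ln|w_t/w_0|\le\min(a/\ell,\,3a^2/\sigma^2)$.*

*Proof.* (a) As in Ziyin et al. (2022), take $\hat H=-a\pm\sigma$ with equal probabilities. A step of size $\eta\in[\lambda e^{-2},\lambda]$ contributes $\frac12\ln((1+\eta a)^2-\eta^2\sigma^2)$ on average. This is negative because $2a+\eta a^2\le\frac94a<\eta\sigma^2$.

(b) Let $q=4a^2/(\sigma^2+4a^2)$ and $b=(2-q)a/q$. Take $\hat H=-b$ with probability $q$ and $\hat H=a$ otherwise. The mean is $-a$ and the variance is $\sigma^2$. For $\eta\le1/\ell$ we have $1-\eta\hat H\ge0$, so $\mathbb E\ln(1-\eta\hat H)\le\eta a\le a/\ell$. The inequalities $\ln(1+\eta b)\le\ln2+(\eta b-1)/2$ and $\ln(1-\eta a)\le-\eta a$ also give
$$\mathbb E\ln(1-\eta\hat H)\le q(\ln2-\tfrac12)+\tfrac12q\eta a\le q\ln2\le3a^2/\sigma^2.\qquad\square$$

**Corollary 1.** *Consider all saddles in dimension $d$ with $h_1\le-a$, $\|H\|\le\ell$ and variance at most $\sigma^2$. The best worst-case escape rate of a schedule with values in $[0,1/\ell]$ is*
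$$\Theta\big(\min(a/\ell,\ a^2/\sigma^2)\big),$$
*with constants independent of $d$.*

*Proof.* The choice $\lambda=\min(\frac1{4\ell},\frac a{200\sigma^2})$ satisfies (1), because $\lambda^2\sigma^2\le\lambda a/200\le1/800$. Apply Theorem 2 and Proposition 2(b). $\square$

This determines, up to constants, the worst-case tradeoff that Ziyin et al. (2022, Sec. 5.2) left open. It also shows that the guaranteed rate grows linearly with the batch size until $\sigma^2$ falls to about $a\ell$.

### 5.3 SGD Avoids Saddle Points of Nonlinear Losses

Assume now that the sampled losses are $C^2$, with Hessians that are Lipschitz on bounded sets uniformly in $x$. Let $w_0$ have a density and be independent of the data and the schedule. Fix $a,\sigma>0$ with $\lambda\sigma\le\frac14$. Use either the jittered schedule with $\mathrm{SNR}\ge300\ln K$, or the two-scale schedule with $T\ge250K^4$ and $\mathrm{SNR}\ge200$.

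Let $\mathcal S$ be the set of noiseless stationary points at which $h_1\le-a$, the variance is at most $\sigma^2$, and $\lambda\|\hat H\|\le\frac14$ almost surely. This set may be uncountable.

**Theorem 3.** *With probability one:*

*(a) if $w_t$ converges, its limit is a noiseless stationary point;*

*(b) $w_t$ does not converge exponentially fast to any point of $\mathcal S$;*

*(c) $w_t$ does not converge to any point of $\mathcal S$ at which $H$ has no eigenvalue in $(-a,a)$.*

*Proof Sketch.* Theorems 1 and 2 give an expanding invariant subspace at every point of $\mathcal S$. On each of countably many pieces of $\mathcal S$, this subspace is a Lipschitz function of the point. Two trajectories that differ along it separate with probability at least $1/2$. Hence the starting points that are very likely to be attracted form a null set. See Sec. A.3. $\square$

**Corollary 2.** *Suppose that every noiseless stationary point has variance at most $\sigma^2$, satisfies $\lambda\|\hat H\|\le\frac14$, and has no eigenvalue of $H$ in $(-a,a)$. Then almost surely any limit of SGD is a strict local minimum.*

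## 6 A Neural Network Example

The smoothness assumption of Theorem 3 holds for a network of any depth and width with $C^3$ activations and loss, trained on a finite dataset. No global bound on the Hessian is needed.

For an explicit case, take $f(x)=U\tanh(Vx)$ with loss $\frac12|f(x)-y|^2$, data satisfying $|x|,|y|\le1$, and batch size $S$. The origin is a noiseless stationary point. The sampled Hessian there has one block
$$-\begin{pmatrix}0&\hat C\\ \hat C^\top&0\end{pmatrix}$$
for each hidden unit, where $\hat C$ is the minibatch average of $yx^\top$. Thus $\|\hat H\|\le1$, and we may take $a=\|\mathbb E[yx^\top]\|$ and $\sigma^2=1/S$.

The schedule of Theorem 2 therefore leaves the origin at rate at least $\lambda a/6$ whenever $\lambda\le\min(1/4,\,Sa/200)$. This range does not depend on the width, the input and output dimensions, or the number of data points.

## 7 Discussion

Once the learning rate is slightly random, the signal-to-noise ratio controls escape in every dimension. The one-dimensional traps of Ziyin et al. (2022) are then the worst case, up to a logarithm for independent jitter and up to a constant for the two-scale schedule.

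The results have limits. The constants and the period $T$ are far from practical values, and we do not treat momentum or adaptive methods. We also leave three questions unanswered. (1) Is the factor $\ln d$ in Theorem 1 necessary? (2) Can the jitter be dropped when $\lambda\|\hat H\|$ is uniformly small? The examples of Sec. 4 do not decide this. (3) Can SGD converge subexponentially to a degenerate point of $\mathcal S$? Theorem 3 does not exclude it.

## References

- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- D. Chemnitz and M. Engel (2024). Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
- Z. Chen, Y. Li and J. Lu (2023). On the global convergence of randomized coordinate gradient descent for nonconvex optimization. *SIAM J. Optim.* 33.
- Z. Chen, Y. Li and Z. Li (2025). Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535.
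- C. Fang, Z. Lin and T. Zhang (2019). Sharp analysis for nonconvex SGD escaping from saddle points. arXiv:1902.00247.
- G. Froyland, C. González-Tokman and A. Quas (2015). Stochastic stability of Lyapunov exponents and Oseledets splittings for semi-invertible matrix cocycles. *Comm. Pure Appl. Math.* 68.
- H. Furstenberg and H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.* 31.
- H. Furstenberg and Y. Kifer (1983). Random matrix products and measures on projective spaces. *Israel J. Math.* 46.
- R. Ge, F. Huang, C. Jin and Y. Yuan (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.
- M. Herman (1983). Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade and M. Jordan (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM* 68.
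- Y. Kifer (1982). Perturbations of random matrix products. *Z. Wahrsch. Verw. Gebiete* 61.
- F. Ledrappier and L.-S. Young (1991). Stability of Lyapunov exponents. *Ergodic Theory Dynam. Systems* 11.
- J. Lee, M. Simchowitz, M. Jordan and B. Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- M. Lemm and D. Sutter (2020). Quantitative lower bounds on the Lyapunov exponent from multivariate matrix inequalities. arXiv:2001.09115.
- R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- J. Qiu, B. Ma, A. Milzarek and J. Zhang (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.
- M. Shamis and T. Spencer (2015). Bounds on the Lyapunov exponent via crude estimates on the density of states. *Comm. Math. Phys.* 338.
- L. Ziyin, B. Li, J. Simon and M. Ueda (2022). SGD with a constant large learning rate can converge to local maxima. *ICLR*; arXiv:2107.11774.
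- L. Ziyin, B. Li, T. Galanti and M. Ueda (2023). Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

## A Delayed Proofs

In Secs. A.1 and A.2 we replace $\hat H$ by $\lambda\hat H$ and write $\epsilon=\lambda\sigma$. All learning rates then lie in $(0,1]$, and
$$\|H\|\le\tfrac14,\qquad\mathbb E(\hat H-H)^2\preceq\epsilon^2I,\qquad\epsilon\le\tfrac14,\qquad K=d/(\delta\epsilon).$$
In matrix products, later times stand on the left.

### A.1 Three Lemmas

**Lemma 1.** *Let $W\in\mathbb R^{d\times k}$ have orthonormal columns, with $\mathrm{tr}(W^\top HW)\le\sum_{j\le k}h_j+2k\epsilon^2$. Fix $b_1,\dots,b_m\in[0,1]$ and define*
$$f(z)=\frac{\det\big(W^\top\prod_{t\le m}(I-zb_t\hat H_t)\,W\big)}{\prod_{t\le m}\prod_{j\le k}(1-zb_th_j)} .$$
*If $\ln z$ is uniform on $[-\tau,0]$, with $0<\tau\le1$, and is independent of the Hessians, then*
$$\mathbb E\ln|f(z)|\ge-6km\epsilon^2\big(4+\ln(1/\tau)\big).$$

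*Proof. Step 1: an upper bound on a circle.* The function $f$ is analytic for $|z|<4$, and $f(0)=1$. On the circle $|z-1|=1$ we have $|z|^2=2\,\mathrm{Re}\,z$, so for real $h$,
$$|1-zb_th|^2=1+|z|^2(b_t^2h^2-b_th).\tag{2}$$
For $|h|\le\frac14$, this is nonincreasing in $h$ and at least $\frac14$. With $A_t=I-zb_t\hat H_t$,
$$\mathbb E[A_t^*A_t]\preceq(I-zb_tH)^*(I-zb_tH)+|z|^2\epsilon^2I .$$
Let $Z\in\mathbb C^{d\times k}$ have orthonormal columns. Concavity of $\ln\det$ and eigenvalue interlacing give
$$\mathbb E\ln\det(Z^*A_t^*A_tZ)\le\sum_{j\le k}\ln|1-zb_th_j|^2+4k|z|^2\epsilon^2 .$$
The determinant on the left is the factor by which $A_t$ multiplies squared $k$-volumes in the range of $Z$. The numerator of $f$ is bounded in modulus by the $k$-volume of $A_m\cdots A_1W$. Conditioning successively, we get
$$\mathbb E\ln|f(z)|\le2km\epsilon^2|z|^2=4km\epsilon^2\,\mathrm{Re}\,z$$
on the circle.

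Put $g(z)=f(z)e^{-4km\epsilon^2z}$. Then $g(0)=1$, $\mathbb E\ln|g|\le0$ on the circle, and
$$-\mathbb Eg'(0)=4km\epsilon^2+\Big(\mathrm{tr}(W^\top HW)-\sum_{j\le k}h_j\Big)\sum_tb_t\le6km\epsilon^2 .$$

*Step 2: the sum rule.* The substitution $z=1/(s+\frac12)$ maps $\mathrm{Re}\,s>0$ onto $|z-1|<1$ and sends $\infty$ to $0$. Let $u(y)$ be the value of $\ln|g|$ at $s=iy$. Let $s_i$ be the finitely many zeros of $g$ in the open half-plane, and put $\alpha_i=\mathrm{Re}\,s_i$. For real $s>0$, the Poisson–Jensen formula reads
$$\ln|g|=\frac1\pi\int_{\mathbb R}\frac{s\,u(y)}{s^2+y^2}\,dy-\sum_i\ln\Big|\frac{s+\bar s_i}{s-s_i}\Big| .\tag{3}$$
Since $g$ has real Taylor coefficients, $u(y)=O(y^{-2})$ at infinity, and $u$ is integrable. Multiply (3) by $s$ and let $s\to\infty$:
$$g'(0)=\frac1\pi\int u-2\sum_i\alpha_i .\tag{4}$$
Applying (2) to the eigenvalues of $\hat H_t$ shows that
$$u(y)\le\frac C{1+y^2}\sum_t(1+\|\hat H_t\|^2)$$
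for a deterministic $C$. Hence $\mathbb E\int u^+<\infty$. By (4), $\mathbb E\int u^-$ and $\mathbb E\sum_i\alpha_i$ are also finite. Since $\mathbb Eu\le0$, taking expectations yields
$$\frac1\pi\int|\mathbb Eu|+2\,\mathbb E\sum_i\alpha_i\le6km\epsilon^2 .\tag{5}$$

*Step 3: averaging over $z$.* For $0<z\le1$ we have $s\ge\frac12$ and $|f|\ge|g|$. The integral term in (3) therefore has expectation at least $-\frac2\pi\int|\mathbb Eu|$.

Let $\psi(v)=\frac1{2v}\ln|\frac{1+v}{1-v}|$. For $0<v<1$,
$$\psi(v)=\sum_{j\ge0}\frac{v^{2j}}{2j+1}\le1+\frac12\ln\frac1{1-v^2}\le1+\frac12\ln\Big(1+\frac1{2|\ln v|}\Big).$$
The final bound also holds for $v>1$, because $\psi(v)=v^{-2}\psi(1/v)$. Moreover,
$$|\ln(s/\alpha_i)|\ge\Big|\ln\frac{s+1/2}{\alpha_i+1/2}\Big|=|\ln z+c_i|,\qquad c_i:=\ln(\alpha_i+\tfrac12).$$
It follows that
$$\ln\Big|\frac{s+\bar s_i}{s-s_i}\Big|\le\ln\Big|\frac{s+\alpha_i}{s-\alpha_i}\Big|=\frac{2\alpha_i}s\psi\Big(\frac{\alpha_i}s\Big)\le2\alpha_i\Big[2+\ln\Big(1+\frac1{2|\ln z+c_i|}\Big)\Big].$$
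The average of the last logarithm over an interval of length $\tau$ is largest when the interval is centered at the singularity. It is then $\frac1\tau\int_0^\tau\ln(1+1/v)\,dv\le2+\ln(1/\tau)$. Combining this with (3) and (5) proves the lemma. $\square$

**Lemma 2.** *Let $F(\theta_1,\dots,\theta_J)$ be a real matrix polynomial that is affine in each variable. For each of its coefficients $F_0$,*
$$\mathbb E\ln\|F(\theta)\|\ge\ln\|F_0\|-J\ln(30/\delta).$$

*Proof.* Applying a norm-one linear functional that attains $\|F_0\|$ reduces the claim to scalar polynomials. The density of $\theta_1$ is at most $e/\delta$, so $\mathbb E\ln|\theta_1-c|\ge\ln(\delta/(2e^2))$ for all real $c$. Use this when $|c_0|\le2|c_1|$, and use $|c_0+c_1\theta_1|\ge|c_0|/2$ otherwise. In both cases,
$$\mathbb E\ln|c_0+c_1\theta_1|\ge\ln\max(|c_0|,|c_1|)-\ln(30/\delta).$$
Integrating one variable at a time gives the claim. $\square$

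**Lemma 3.** *There are an integer $n\le20d^3/\epsilon^2$ and a deterministic symmetric matrix $\tilde H$ with $\|\tilde H-H\|\le\epsilon^2$ such that, with probability at least $\frac12$,*
$$\tilde H\in\mathcal Z:=\Big\{\sum_{t\le n}c_t\hat H_t:\ |c_t|\le1\Big\}.$$

*Proof.* Let $n_0=\lceil4d/\epsilon^2\rceil$ and $n=4d^2n_0$. From any $n+1$ matrices, select a basis of their span with maximal volume. By Cramer's rule, each remaining matrix is a combination of this basis with coefficients in $[-1,1]$. (This is the barycentric spanner of Awerbuch and Kleinberg, 2008.) So at most $d^2$ of the matrices fail to be such a combination of the others. By exchangeability, a fresh sample lies outside $\mathcal Z$ with probability at most $d^2/(n+1)$.

Let $M$ be the average of $n_0$ fresh samples. Since $\mathcal Z$ is convex, $\mathbb P(M\notin\mathcal Z)\le\frac14$. By Markov's inequality, $\mathbb P(M\notin\mathcal Z\mid M)\le\frac12$ with probability at least $\frac12$. Also $\mathbb E\|M-H\|_F^2\le d\epsilon^2/n_0\le\epsilon^4/4$, so $\|M-H\|\le\epsilon^2$ with probability at least $\frac34$. Some value of $M$ has both properties, and we call it $\tilde H$. $\square$

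### A.2 Proof of Theorems 1 and 2

*Upper bound.* Conditionally on the learning rates, step $t$ multiplies the mean squared norm of a vector by at most $(1-\lambda_th_1)^2+\epsilon^2$. Since $1-\lambda_th_1\ge\frac34$, summing over a basis and applying Jensen's inequality gives $\gamma\le\gamma_{\rm GD}+\epsilon^2$.

*Step 1: the matrix to be inserted.* Let $\tilde h_1\le\dots\le\tilde h_d$ be the eigenvalues of $\tilde H$, and put $\rho=\epsilon^2/d$. Let $k$ be the first index with $\tilde h_{k+1}-\tilde h_k\ge\rho$, or $k=d$ if there is none. Let the columns of $W$ be the first $k$ orthonormal eigenvectors of $\tilde H$. By Weyl's inequality, $W$ satisfies the hypothesis of Lemma 1, and $h_k-h_1\le3\epsilon^2$. Hence
$$\frac1k\sum_{j\le k}\mathbb E\ln(1-\lambda_th_j)\ge\gamma_{\rm GD}-4\epsilon^2 .\tag{6}$$
Define
$$Q=\prod_{j>k}(\tilde h_jI-\tilde H).$$
Then $Q=WDW^\top$, where $D$ is diagonal with entries at least $\rho^d$. As a polynomial in $\tilde H$, the matrix $Q$ has degree less than $d$, and the absolute values of its coefficients sum to at most $2^d$.

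*Step 2: junctions.* Read the samples in consecutive groups of $n$. Call a group *good* if the event of Lemma 3 holds for it. A *junction* runs until $d$ good groups have appeared. Its length $J$ depends only on the samples, and
$$\bar J:=\mathbb EJ\le2dn\le40d^4/\epsilon^2 .$$

Condition on the samples and on the $\zeta_i$. The product $G(\theta)$ over a junction is affine in each $\theta_t$. The coefficient of $\theta_{t_1}\cdots\theta_{t_r}$, for $t_1<\dots<t_r$, is $\hat H_{t_r}\cdots\hat H_{t_1}$ times a scalar of modulus at least $e^{-r}$.

For $r\le d$, expand $\tilde H^r$ using a different good group for each factor, in time order. This writes $\tilde H^r$ as a combination of at most $n^r$ such ordered products, with weights in $[-1,1]$. Therefore $Q$ is a combination of coefficients of $G$ whose weights have absolute sum at most $(6n)^d$.

For any fixed matrices $U$ and $V$, some coefficient of $UG(\theta)V$ thus has norm at least $(6n)^{-d}\|UQV\|$. Lemma 2 gives
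$$\mathbb E_\theta\ln\|UG(\theta)V\|\ge\ln\|UQV\|-J\ln(30/\delta)-d\ln(6n).\tag{7}$$

*Step 3: decoupling.* Divide time into cycles, each made of a junction followed by a *block*. For the jittered schedule, blocks have the fixed length
$$m=\lceil202\,d^4/(\delta\epsilon^4)\rceil .$$
For the two-scale schedule, a block is the possibly empty remainder of the period in which the junction ends. In both cases the cycles are i.i.d., and the samples in a block are fresh given the preceding junction. Let $\bar m$ be the mean block length. Let $G_i$ and $B_i$ be the products over the $i$-th junction and block.

The positions of the junctions do not depend on the learning rates. We may therefore condition on all samples and all $\zeta_i$, and apply (7) to one junction after another with the other $\theta_t$ held fixed. This gives
$$\mathbb E\ln\|B_NG_N\cdots B_1G_1\|\ge\mathbb E\ln\|B_NQ\cdots B_1Q\|-N\big(\bar J\ln(30/\delta)+d\ln(6n)\big).$$
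All positive parts here are integrable by Wald's identity. Since $Q=WDW^\top$,
$$\|B_NQ\cdots B_1Q\|\ge|\det(W^\top B_NQ\cdots B_1QW)|^{1/k}\ge\rho^{dN}\prod_{i\le N}|\det(W^\top B_iW)|^{1/k}.$$
By the Furstenberg–Kesten theorem for the cycles and the law of large numbers for their lengths, $\frac1N\mathbb E\ln\|B_NG_N\cdots B_1G_1\|$ tends to $(\bar m+\bar J)\gamma$. Consequently
$$(\bar m+\bar J)\gamma\ge\frac1k\mathbb E\ln|\det(W^\top B_1W)|-\Gamma,\qquad\Gamma:=\bar J\ln\frac{30}\delta+d\ln\frac{6n}\rho .$$
We have $1+\ln(30/\delta)\le5/\delta$ and $d\ln(6n/\rho)\le d\ln(120d^4/\epsilon^4)\le2d^4/\epsilon^2$. Thus $\Gamma+\bar J\le202\,d^4/(\delta\epsilon^2)$.

For both schedules it follows that $\Gamma+\bar J\le\epsilon^2\bar m$. In the two-scale case this uses $\bar m\ge T-\bar J\ge202K^4$. Since $\gamma_{\rm GD}\le1$, we conclude that for any $\xi\ge0$,
$$\frac1k\mathbb E\ln|\det(W^\top B_1W)|\ge\bar m(\gamma_{\rm GD}-\xi)\quad\Longrightarrow\quad\gamma\ge\gamma_{\rm GD}-\xi-\epsilon^2 .\tag{8}$$

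*Step 4: a two-scale block.* Condition on the junction samples and on the $\theta_t$. Apply Lemma 1 with $b_t=\theta_t$, $\tau=1$, and $z$ equal to the factor $\zeta_i$ of the block. Together with (6), this gives the hypothesis of (8) with $\xi=28\epsilon^2$. The lower bound of Theorem 2 follows.

*Step 5: a jittered block.* Write $\theta_t=e^{-\delta u_t}$, with $u_1,\dots,u_m$ independent and uniform on $[0,1]$. Put $u_-=\min_tu_t$ and $u_+=\max_tu_t$. Given the differences $u_t-u_1$, the variable $u_-$ is uniform on $[0,R]$, where $R=1-(u_+-u_-)$.

Apply Lemma 1 conditionally, with $b_t=e^{-\delta(u_t-u_-)}$, $z=e^{-\delta u_-}$ and $\tau=\delta R$. Since $R\ge u_-$,
$$\mathbb E\ln(1/R)\le\mathbb E\ln(1/u_-)=\sum_{j\le m}\frac1j\le1+\ln m .$$
With (6), the hypothesis of (8) holds for $\xi=\epsilon^2(34+6\ln(m/\delta))$. Finally, $m/\delta\le203K^4\le K^8$ and $35+48\ln K\le75\ln K$, because $K\ge4$. This proves the lower bound of Theorem 1.

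*Step 6: saddles.* Return to the original units. We have $\ln(1+v)\ge0.8v$ on $[0,\frac14]$, and both $\mathbb E\theta_t$ and $\mathbb E\zeta_i$ are at least $1-1/e$. So $h_1\le-a$ gives $\gamma_{\rm GD}\ge\lambda a/2$ for the jittered schedule and $\gamma_{\rm GD}\ge0.319\lambda a$ for the two-scale schedule. Under the stated SNR conditions, the losses are at most $\lambda a/4$ and $0.145\lambda a$, respectively. $\square$

### A.3 Proof of Theorem 3

We use the following theorem of Furstenberg and Kifer (1983). Suppose that i.i.d. invertible matrices satisfy $\mathbb E\ln^+\|A_i^{\pm1}\|<\infty$ and have no proper nonzero almost surely invariant subspace. Then for every fixed $v\ne0$, the sequence $\frac1n\ln|A_n\cdots A_1v|$ converges almost surely to the top Lyapunov exponent.

Fix $p\in\mathcal S$. The sampled Hessians at $p$ are symmetric, so $\mathbb R^d$ is an orthogonal sum of minimal invariant subspaces. The product over one period has the same invariant subspaces as the Hessians. Indeed, it is a polynomial in the $\theta_t$, and invariance passes to its coefficients.

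Let $P_p$ be the orthogonal projection onto the sum of those minimal subspaces whose escape rate is positive. Theorems 1 and 2, with $\ell=1/(4\lambda)$, show that $P_p\ne0$. For a multiple $m$ of $T$, let $\Psi_p$ be the product $\Phi_m$ at $p$, and put
$$Y_p=\max(1,\|\Psi_p(I-P_p)\|).$$
The singular values of $\Psi_p$ lie in $[2^{-m},2^m]$. Let $\mathcal S_m$ be the set of $p\in\mathcal S$ such that $|p|\le m$ and
$$\mathbb E\ln|\Psi_pv|\ge\mathbb E\ln Y_p+3\quad\text{for all unit }v\in\mathrm{range}\,P_p .\tag{9}$$

**Lemma 4.** *Each $p\in\mathcal S$ belongs to $\mathcal S_m$ for all large multiples $m$ of $T$. On each $\mathcal S_m$, the map $p\mapsto P_p$ is Lipschitz.*

*Proof.* Bounded convergence gives $\frac1m\mathbb E\ln Y_p\to0$. By the Furstenberg–Kifer theorem, there is $c>0$ such that every nonzero vector in the range of $P_p$ grows at rate at least $c$.

Suppose that unit vectors $v_m$ in this range satisfy $\mathbb E\ln|\Phi_mv_m|\le cm/2$ for infinitely many multiples $m$ of $T$. Average the laws of the directions of $\Phi_{jT}v_m$ over $0\le j<m/T$, and take a weak limit $\nu$. This measure is stationary, and $\int\mathbb E\ln|\Phi_Tv|\,d\nu\le cT/2$. By stationarity, the integral equals $\frac1j\int\mathbb E\ln|\Phi_{jT}v|\,d\nu$ for every $j$. The limit of this expression is at least $cT$, a contradiction. This proves the first claim.

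Now fix $m$. On $\mathcal S_m$ we have $\|\Psi_p-\Psi_{p'}\|\le C|p-p'|$. It suffices to treat pairs so close that $|\ln Y_p-\ln Y_{p'}|\le1$. Let $\mu=\|P_{p'}(I-P_p)\|$. If $\mu>0$, choose a unit vector $v\in\ker P_p$ with $|P_{p'}v|=\mu$, and put $X=|\Psi_{p'}P_{p'}v|/\mu$. Since $\Psi_pv\in\ker P_p$,
$$X\mu=|P_{p'}\Psi_{p'}v|\le\mu Y_p+C|p-p'| .$$
By (9), $\mathbb E\ln(X/Y_p)\ge2$, so $X\ge Y_p+1$ with positive probability. Thus $\mu\le C|p-p'|$. Exchange $p$ and $p'$, and use $P_{p'}-P_p=P_{p'}(I-P_p)-(I-P_{p'})P_p$. $\square$

In the next lemma and in the proofs of (b) and (c), we observe SGD every $m$ steps and write $\bar w_j=w_{jm}$. Comparing two trajectories driven by the same randomness is a standard device (see Jin et al., 2021).

**Lemma 5.** *Fix $m$ and $\kappa>0$. The following holds for all sufficiently small $r>0$. Let $\bar w_j$ and $\bar w_j+\Delta_j$ be trajectories with deterministic starting points and the same minibatches and learning rates. Let $p_j\in\mathcal S_m$ be adapted, and suppose that $|P_{p_0}\Delta_0|\ge|\Delta_0|/2>0$. Then the probability that*
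$$|\bar w_j-p_j|\le re^{-\kappa j}\quad\text{and}\quad|\Delta_j|\le r\tag{10}$$
*for all $j\ge0$ is at most $\frac12$.*

*Proof.* We may assume (10) at $j=0$. Put $\alpha_j=|P_{p_j}\Delta_j|$ and $\beta_j=|(I-P_{p_j})\Delta_j|$. For a constant $R\ge2$ chosen below, let $\tau$ be the first $j$ at which (10) fails or $\beta_j>R\alpha_j$.

For $j<\tau$, let $\Psi_j$ be the product of the next $m$ steps linearized at $p_j$, and put
$$X_j=\frac{|\Psi_jP_{p_j}\Delta_j|}{\alpha_j},\qquad Y_j=\max(1,\|\Psi_j(I-P_{p_j})\|),\qquad e_j=re^{-\kappa j}+|\Delta_j| .$$
The logarithms of $X_j$ and $Y_j$ are uniformly bounded. By (9), there are $q\in(0,1]$ and $c>0$, depending only on $m$, such that conditionally on the past,
$$\mathbb E(2Y_j/X_j)^q\le1,\qquad\mathbb E(X_j/2)^q\ge1+c .$$
Fix $R$ with $R^q\ge6$.

Every step fixes $p_j$, so both trajectories stay within $Ce_j$ of it during these $m$ steps. The Lipschitz bound on the Hessians gives $|\Delta_{j+1}-\Psi_j\Delta_j|\le Ce_j|\Delta_j|$. If (10) also holds at $j+1$, then $|p_{j+1}-p_j|\le Ce_j$, and Lemma 4 gives $\|P_{p_{j+1}}-P_{p_j}\|\le Ce_j$. In that case, since $|\Delta_j|\le(1+R)\alpha_j$, for small $r$ we obtain
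$$\alpha_{j+1}\ge\frac{X_j}2\alpha_j,\qquad\frac{\beta_{j+1}}{\alpha_{j+1}}\le\frac{2Y_j}{X_j}\frac{\beta_j}{\alpha_j}+Ce_j .\tag{11}$$
Here and below, $C$ does not depend on $r$.

The first inequality and the martingale law of large numbers force $\alpha_j\to\infty$ on $\{\tau=\infty\}$. This contradicts (10), so $\tau<\infty$ almost surely.

Let $a_j=\mathbb E[\alpha_j^q;\tau>j]$. The same inequality gives
$$(1+c)a_j\le\mathbb E[(X_j\alpha_j/2)^q;\tau>j]\le a_{j+1}+Cr^q\,\mathbb P(\tau=j+1).$$
Summing and using $a_j\le r^q$, we get $\sum_ja_j\le Cr^q$. Hence $\sum_j\mathbb E[e_j^q;\tau>j]\le Cr^q$.

Let $b_j=\mathbb E[(\beta_j/\alpha_j)^q;\tau>j]$. The second inequality of (11) gives
$$b_{j+1}+R^q\,\mathbb P\big(\tau=j+1\text{ and (10) holds at }\tau\big)\le b_j+C\,\mathbb E[e_j^q;\tau>j].$$
Summing, and using $b_0\le2$, we find $6\,\mathbb P(\text{(10) holds at }\tau)\le2+Cr^q\le3$ for small $r$. $\square$

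*Proof of (a).* Suppose that $p$ is not a noiseless stationary point. By continuity, some rational ball $B\ni p$ and rational $c>0$ satisfy
$$\mathbb P\big(\inf_{w\in B}|\nabla\hat L(w;x)|>c\big)>0 .$$
Almost surely, for every such pair $(B,c)$, these minibatches occur infinitely often. Since $\lambda_t\ge\lambda e^{-2}$, convergence to $p$ is impossible.

*Proof of (b).* First, every $w_t$ has a density. For fixed $w$ and $x$, the matrix $I-\eta\nabla^2\hat L(w;x)$ is singular for at most $d$ values of $\eta$. By Fubini's theorem, the update map almost surely has an invertible Jacobian at almost every $w$. Preimages of null sets under it are therefore null. Induction, conditionally on the $\zeta_i$, gives the claim.

Fix $m$ and $\kappa$, and take $r$ as in Lemma 5. By Lemma 4, we can cover $\mathcal S_m$ by finitely many nonempty subsets $\mathcal T$ of diameter at most $r/4$, on each of which $\|P_p-P_{p'}\|\le\frac12$. For one such subset, let $\mathcal G$ be the set of starting points from which
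$$\mathbb P\big(\mathrm{dist}(\bar w_j,\mathcal T)\le\tfrac r4e^{-\kappa j}\text{ for all }j\big)\ge0.9 .$$

Fix a unit vector $v$ in the range of $P_p$ for some $p\in\mathcal T$. Suppose that two points of $\mathcal G$ differ by a nonzero multiple of $v$. Let $p_j$ be the first point of a fixed dense sequence in $\mathcal T$ that lies within $re^{-\kappa j}$ of $\bar w_j$, or $p$ if there is none. Then $|P_{p_0}v|\ge\frac12$, and (10) holds for all $j$ with probability at least $0.8$. This contradicts Lemma 5. So every line parallel to $v$ meets $\mathcal G$ at most once, and $\mathcal G$ is a null set.

For an integer $N$, let $\mathcal E$ be the event that $\mathrm{dist}(\bar w_j,\mathcal T)\le Ne^{-\kappa j}$ for all $j$. Let $\mathcal F_j$ be the history up to time $jm$. Almost surely $\bar w_j\notin\mathcal G$. By the Markov property, $\mathbb P(\mathcal E\mid\mathcal F_j)\le0.9$ as soon as $Ne^{-\kappa j}\le r/4$. Lévy's zero-one law gives $\mathbb P(\mathcal E)=0$. A countable union over $m$, rational $\kappa$, $\mathcal T$ and $N$ proves (b).

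*Proof of (c).* The points in question are isolated stationary points, so there are countably many. Fix one of them, $p$.

On each minimal invariant subspace, either $H$ has an eigenvalue at most $-a$, or $H\succeq aI$. In the first case, Theorem 1 or 2 applied to that subspace gives a positive rate. In the second case, their upper bound gives a rate of at most $-0.39\lambda a+\lambda^2\sigma^2<0$. We may therefore choose $m$ with $p\in\mathcal S_m$ and $\mathbb E\ln\|\Psi_p(I-P_p)\|\le-1$.

Apply Lemma 5 with the constant trajectory at $p$ as the first trajectory. From any $w$ with $|P_p(w-p)|\ge|w-p|/2>0$, the probability of staying within $r$ of $p$ forever is at most $\frac12$. By Lévy's zero-one law, a trajectory converging to $p$ almost surely visits this cone only finitely often at the times $jm$.

If $P_p=I$, such a trajectory eventually equals $p$. Otherwise, put $\beta_j=|(I-P_p)(\bar w_j-p)|$. Eventually $|\bar w_j-p|\le2\beta_j$, and
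$$\beta_{j+1}\le Z_j\beta_j+C\beta_j^2\le2Z_j\beta_j ,$$
where the $Z_j\ge2^{-m}$ are i.i.d. copies of $\|\Psi_p(I-P_p)\|$. Since $\mathbb E\ln(2Z_j)<0$, the law of large numbers shows that $\beta_j$ decays exponentially. In both cases the convergence is exponentially fast, which has probability zero by (b). $\square$
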